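\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{rema}[theo]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\J}{\mathcal J}
\newcommand{\bj}{\mathbf j}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A Short Proof of the Central Limit Theorem\\
for the Moments of Microstructure Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the stable central limit theorems of Jacod, Li and
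Zheng (2013) for their estimators of the joint moments of microstructure
noise. The two observation schemes are treated together, and the only
substantial tools are Lyapunov's theorem and the continuity of the stochastic
integral. As a by-product, the price may be any semimartingale. For
auto-covariances the limit is exactly the one they state. For moments of
other orders the stated covariance is in general incorrect, as Gaussian white
noise already shows, and we prove the theorems with the correct covariance.
\end{abstract}

\section{Introduction}

A price recorded at high frequency is usually modelled as a semimartingale
plus a noise. At the level of single transactions this noise is serially
dependent, and the dependence affects the estimation of volatility. See, for
example, Hansen and Lunde (2006) and A\"it-Sahalia, Mykland and Zhang (2011).

Several estimators of the law of the noise are available. Jacod, Li and Zheng
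(2013), called JLZ below, subtract local averages from the observations and
obtain estimators of all joint moments. Li, Laeven and Vellekoop (2017)
estimate second moments from lagged realized variances, and Li and Linton
(2022) estimate general moments from products of disjoint increments. The
main result of JLZ is a stable central limit theorem, stated in their Theorem
3.4 for random observation times, and in their Theorem 3.5 for regular times
and a noise of random size. Their argument uses localization, moment
estimates for It\^o semimartingales, and an eight-step martingale
approximation, in the spirit of Gordin (1969), for triangular arrays with
growing windows.

How much of this is needed? In this article we derive both theorems from one
expansion of the estimator, and the proof rests on three observations.
\begin{enumerate}
\item When the whole noise sequence is revealed at time $0$, the errors
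caused by the semimartingales are stochastic integrals with small integrands.
No moment of the price has to be estimated.
\item The local averages contribute only through a linear term. Every other
term containing them is a centered variable times a small factor located far
in its future, and one use of the mixing inequality controls its covariances.
\item What remains is a weighted sum of one \emph{fixed} stationary sequence.
The mixing rate allows blocks shorter than the square root of the sample
size, for which Lyapunov's condition follows from the triangle inequality.
\end{enumerate}

The linear term in the second observation is missing from JLZ. It vanishes
for auto-covariances, to which all their simulations and empirical studies
are devoted. It does not vanish in general, so \emph{their two theorems are
false as printed for some higher moments}: for the third moment of standard
Gaussian white noise the asymptotic variance is $6$, and their formula gives
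$15$. We prove the theorems for all moments, under hypotheses weaker than
theirs, with the covariance corrected. Our references are to the 2013
preprint. We have not been able to consult the full text of the journal
version, Jacod, Li and Zheng (2017), and so we claim no priority for the
correction. We know of no proof for these estimators by other authors.

Several ingredients are borrowed. From JLZ we take the freezing of the size
of the noise over a window, the inclusion of the noise in the filtration, and
the expansion over subsets, which they use for the bias. Blocking is due to
Bernstein (1927). Central limit theorems for $\rho$-mixing sequences and for
weighted sums of mixing sequences are classical, see Ibragimov (1975) and
Peligrad and Utev (1997); we prove the easy case that we need. The view of a
semimartingale as a continuous integrator is that of Bichteler and
Dellacherie, see Protter (2005). The linear term is the analogue of the
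familiar one for sample central moments, see Cram\'er (1946).

Section \ref{sec:A} gives the assumptions. Section \ref{sec:M} states the
results and compares them with those of JLZ, and Section \ref{sec:C}
discusses what has been gained. All proofs are in Appendix \ref{sec:P}.

\section{Setting and assumptions}\label{sec:A}

We fix a horizon $T>0$, a non-random sequence of positive numbers
$\Delta_n\to0$, and a filtered probability space
$(\Omega,\F,(\F_t)_{t\ge0},\PP)$, and put $\F_\infty=\bigvee_t\F_t$. For each
$n$, let $0=T(n,0)<T(n,1)<\cdots$ be finite stopping times tending to
infinity, and let $N_n=\max\{i:T(n,i)\le T\}$. The observations are
\begin{equation}\label{Y}
Y^n_i=X_{T(n,i)}+\gamma_{T(n,i)}\,\chi_i,\qquad 0\le i\le N_n .
\end{equation}
Write $\G_a^b=\sigma(\chi_i:a\le i\le b)$. For $m\ge1$, the mixing
coefficient $\rho_m$ is the supremum of the correlations between a variable
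in $L^2(\G_{-\infty}^0)$ and a variable in $L^2(\G_m^\infty)$.

\medskip\noindent\textbf{Assumption (S):} The processes $X$ and $\gamma$ are
semimartingales.

\medskip\noindent\textbf{Assumption (N):} The sequence $(\chi_i)_{i\in\Z}$ is
strictly stationary and independent of $\F_\infty$. We have $\E(\chi_0)=0$
and $\E|\chi_0|^p<\infty$ for every $p\ge1$, and $\rho_m\le Km^{-v}$ for some
constants $K$ and $v>1$.

\medskip We combine these with one of two observation schemes.

\medskip\noindent\textbf{Assumption (O-1):} We have $\gamma\equiv1$ and
$\lim_{C\to\infty}\liminf_n\PP(1/C\le\Delta_nN_n\le C)=1$.

\medskip\noindent\textbf{Assumption (O-2):} We have $T(n,i)=i\Delta_n$.

\begin{rema}\label{R0}
Assumptions (H) and (NO-2) of JLZ consist of (S), (N) and (O-2), together
with the requirements that $\gamma\ge0$ and that $X$ and $\gamma$ be It\^o
semimartingales with suitably bounded coefficients. Their assumptions (H) and
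(NO-1) imply (S), (N) and (O-1). Indeed, (NO-1) asks that $\Delta_nN_n$ and
$d_n/\Delta_n$ be bounded in probability, where $d_n$ is the mesh of the
partition $(T(n,i)\wedge T)_{i\ge0}$ of $[0,T]$, and the lower bound in (O-1)
follows from $T\le(N_n+1)d_n$.
\end{rema}

\section{Limit theorems for the moments of the noise}\label{sec:M}

Let $\J^+$ be the set of sequences $\bj=(j_1,\dots,j_q)$ of nonnegative
integers, of any length $q=q(\bj)\ge1$, and put $\mu=\max_rj_r$. The
quantities to be estimated are
\[
R(\bj)=\E\Big(\prod_{r=1}^q\chi_{j_r}\Big).
\]
We write $\bj^{(r)}$ for $\bj$ with its $r$th entry deleted, and set
$R(\emptyset)=1$.

\subsection{Consistency.}

Choose integers $k_n\ge2$ with
\begin{equation}\label{k1}
k_n\to\infty,\qquad k_n\Delta_n^\theta\to0\quad\text{for some }
\theta\in(0,\tfrac12).
\end{equation}
With $\overline Y^n_i=k_n^{-1}\sum_{m=0}^{k_n-1}Y^n_{i+m}$, the statistic of
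JLZ is
\begin{equation}\label{U}
U_n(\bj)=\sum_{i=0}^{N_n+1-\mu-2qk_n}\ \prod_{r=1}^q
\big(Y^n_{i+j_r}-\overline Y^n_{i+\mu+(2r-1)k_n}\big),
\end{equation}
an empty sum being $0$. Its natural centering is
\begin{equation}\label{Rn}
R_n(\bj)=\E\Big(\prod_{r=1}^q(\chi_{j_r}-A^{(r)})\Big),\qquad\text{where}\quad
A^{(r)}=\frac1{k_n}\sum_{m=0}^{k_n-1}\chi_{\mu+(2r-1)k_n+m}.
\end{equation}
Expressions containing $1/N_n$ may be defined arbitrarily on $\{N_n=0\}$,
whose probability tends to $0$.

\begin{theo}\label{T0}
Assume (S), (N) and \eqref{k1}, and let $\bj\in\J^+$. Then
$R_n(\bj)-R(\bj)=o(k_n^{-v})$. Moreover, in probability,
$U_n(\bj)/N_n\to R(\bj)$ under (O-1), and
$\Delta_nU_n(\bj)\to R(\bj)\int_0^T\gamma_t^q\,dt$ under (O-2).
\end{theo}

\subsection{Central Limit Theorems.}

If $\phi$ is a function of the sequence $(\chi_l)_{l\in\Z}$, we denote by
$\phi_i$ the same function of the shifted sequence $(\chi_{l+i})_{l\in\Z}$.
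Set
\begin{equation}\label{xi}
\xi^{\bj}=\prod_{r=1}^q\chi_{j_r}-R(\bj)-\sum_{r=1}^qR(\bj^{(r)})\,\chi_{j_r},
\qquad
\Gamma^{\bj,\bj'}=\sum_{m\in\Z}\E\big(\xi^{\bj}\,\xi^{\bj'}_m\big).
\end{equation}
The series converges absolutely, because $\xi^\bj$ is centered and
$\sum_m\rho_m<\infty$. In order to center at $R(\bj)$ we also need
\begin{equation}\label{k2}
\liminf_n\,k_n\Delta_n^{1/(2v)}>0 .
\end{equation}
Condition \eqref{k1} is condition (3.3) of JLZ, and their condition (3.15)
implies both \eqref{k1} and \eqref{k2}.

Below, $\J_0$ is a finite subset of $\J^+$. A sequence $Z_n$ converges
$\F_\infty$-stably in law to $Z$, defined on an extension of the space, if
$\E(\Psi f(Z_n))\to\E(\Psi f(Z))$ whenever $f$ is bounded and continuous and
$\Psi$ is bounded and $\F_\infty$-measurable.

\begin{theo}\label{T1}
Assume (S), (N), (O-1) and \eqref{k1}. The vectors
\begin{equation}\label{Z1}
\Big(\sqrt{N_n}\,\Big(\frac{U_n(\bj)}{N_n}-R_n(\bj)\Big)\Big)_{\bj\in\J_0}
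\end{equation}
converge $\F_\infty$-stably in law to a centered Gaussian vector, independent
of $\F_\infty$, with covariance matrix $(\Gamma^{\bj,\bj'})$. If \eqref{k2}
also holds, $R_n(\bj)$ can be replaced by $R(\bj)$.
\end{theo}

\begin{theo}\label{T2}
Assume (S), (N), (O-2) and \eqref{k1}. The vectors
\begin{equation}\label{Z2}
\Big(\frac1{\sqrt{\Delta_n}}\Big(\Delta_nU_n(\bj)
-R_n(\bj)\int_0^T\gamma_t^{q(\bj)}\,dt\Big)\Big)_{\bj\in\J_0}
\end{equation}
converge $\F_\infty$-stably in law to a vector which, given $\F_\infty$, is
centered Gaussian with covariances
$\Gamma^{\bj,\bj'}\int_0^T\gamma_t^{q(\bj)+q(\bj')}\,dt$. If \eqref{k2} also
holds, $R_n(\bj)$ can be replaced by $R(\bj)$.
\end{theo}

\subsection{Comparison with the Original Statements.}

In place of $\Gamma$, Theorems 3.4 and 3.5 of JLZ have
\[
\Sigma^{\bj,\bj'}=\sum_{m\in\Z}
\Cov\Big(\prod_r\chi_{j_r},\ \prod_s\chi_{j'_s+m}\Big).
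\]
The bilinear form $\sum_m\Cov(\phi,\psi_m)$ does not change when one of its
arguments is shifted. Hence, with $c(\bj)=\sum_rR(\bj^{(r)})$,
\begin{equation}\label{GS}
\Gamma^{\bj,\bj'}=\Sigma^{\bj,\bj'}-c(\bj)\,\Sigma^{(0),\bj'}
-c(\bj')\,\Sigma^{\bj,(0)}+c(\bj)\,c(\bj')\,\Sigma^{(0),(0)} .
\end{equation}
Thus $\Gamma=\Sigma$ as soon as $c$ vanishes on $\J_0$. This is always so for
auto-covariances ($q=2$). It is so for all moments of even order when the
sequences $\chi$ and $-\chi$ have the same law.

\begin{rema}\label{R1}
That $\Sigma$ is incorrect in general can be checked without our theorems.
Take $X=0$, $\gamma=1$, $T=1$, $T(n,i)=i/n$, and independent standard normal
$\chi_i$. For $\bj=(0)$ the sum \eqref{U} telescopes, leaving at most $4k_n$
of the $\chi_i$, with coefficients in $[-1,1]$. So $U_n(\bj)/\sqrt n\to0$ in
$L^2$, although $\Sigma^{\bj,\bj}=1$. For $\bj=(0,0,0)$ the summands in
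\eqref{U} are the shifts of
\[
(\chi_0^3-3\chi_0)+\sum_r(\chi_0-A^{(r)})-(\chi_0^2-1)\sum_rA^{(r)}
+\chi_0\sum_{r<s}A^{(r)}A^{(s)}-A^{(1)}A^{(2)}A^{(3)} .
\]
The shifts of the second term telescope as before. The third and fourth terms
have second moments $O(1/k_n)$ and are centered given $\G_1^\infty$, so each
has orthogonal shifts. The fifth term is centered with variance $k_n^{-3}$,
and its shifts are $6k_n$-dependent. These four terms therefore contribute
$o(\sqrt n)$ in $L^2$. Hence $U_n(\bj)/\sqrt n$ is asymptotically normal with
variance $\E(\chi_0^3-3\chi_0)^2=6$, whereas
$\Sigma^{\bj,\bj}=\E(\chi_0^6)=15$.

The discrepancy comes from Theorem A.1 of JLZ, by which a function of a
growing window may be replaced by its limit inside a normalized sum of
shifts. This fails for $A^{(1)}$, whose limit is $0$. In Step 3 of their
proof, the bound on $D(7)$ conditions on the noise up to index $i+1$, although
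the $i$th summand depends on the whole window that follows $i$.
\end{rema}

\begin{rema}\label{R2}
Theorem 3.5 of JLZ is centered at $R(\bj)$ and quotes only their condition
(3.3). This is evidently a misprint, since its proof uses (3.15). Some lower
bound on $k_n$ is indeed needed. If $\chi$ is Gaussian with
$\E(\chi_0\chi_m)=\lambda^{|m|}$, $0<\lambda<1$, and $\bj=(0,0)$, then
$R_n(\bj)-R(\bj)\sim-\lambda^{k_n}/((1-\lambda)k_n)$, which is of larger
order than $\sqrt{\Delta_n}$ when $k_n\sim\log\log(1/\Delta_n)$.
\end{rema}

\section{Conclusion and discussion}\label{sec:C}

Up to a negligible error, $U_n(\bj)$ is the sum of the variables
$R_n(\bj)+\xi^\bj_i$ with weights $\gamma^q_{T(n,i)}$ (Proposition
\ref{P}). Given $\F_\infty$ the weights are constants, so stable convergence
reduces to an ordinary central limit theorem. Compared with the argument of
JLZ, this dispenses with localization, the moment estimates for
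semimartingales, the martingale approximation, the ergodic theorem, the stable
limit theorem for martingales, and a second set of estimates for random
observation times. The same simplifications remove the It\^o structure and
the condition on the mesh from the hypotheses.

We have not revisited the estimators of $\Sigma$ proposed by JLZ. When
$c(\bj)\ne0$, a confidence interval has to be based on an estimator of
$\Gamma$ instead. Nor do we treat random observation times together with a
non-constant $\gamma$, a case which lies outside their two theorems.

\appendix
\section{Proofs}\label{sec:P}

Assumptions (S), (N), \eqref{k1} and one of (O-1), (O-2) are in force. We
write $k=k_n$, $N=N_n$ and, for a given $\bj$,
\[
w=\mu+2qk-1,
\]
so that the sum in \eqref{U} runs over $0\le i\le N-w$. Constants $K$ and
$K_p$ do not depend on $n$, nor on the parameter $\delta$ of Lemma \ref{L1}.

\subsection{Two Results about Stationary Sequences.}

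Put $\rho_m=1$ for $m\le0$. By stationarity, for all integers $a$ and $m$,
\begin{equation}\label{mix}
|\Cov(\phi,\psi)|\le\rho_m\|\phi\|_2\|\psi\|_2\qquad\text{if }
\phi\in L^2(\G_{-\infty}^a),\ \psi\in L^2(\G_{a+m}^\infty).
\end{equation}

\begin{lem}\label{L1}
Let $\xi$ be a centered $\R^d$-valued variable with moments of all orders,
which is $\G_0^\nu$-measurable for some integer $\nu\ge0$, and let
$\Gamma=\sum_{m\in\Z}\E(\xi\,\xi_m^\top)$. If $f:[0,T]\to\R^d$ is non-random
and c\`adl\`ag, then as $\delta\to0$
\[
\sqrt\delta\sum_{0\le i\le T/\delta}f(i\delta)^\top\xi_i
\ \longrightarrow\ \mathcal N(0,\sigma^2)\ \text{ in law},\qquad
\sigma^2=\int_0^Tf(t)^\top\Gamma f(t)\,dt .
\]
\end{lem}

\begin{proof}
1) Set $f=0$ outside $[0,T]$ and $z_i=\sqrt\delta\,f(i\delta)^\top\xi_i$. By
\eqref{mix},
\begin{equation}\label{zz}
|\E(z_iz_{i+m})|\le K\delta\,\rho_{|m|-\nu}.
\end{equation}
Since $f$ is bounded and almost everywhere continuous, for each $m$ we have
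\[
\sum_i\E(z_iz_{i+m})\to\int_0^Tf(t)^\top\E(\xi\,\xi_m^\top)f(t)\,dt.
\]
Summing over $m$, by \eqref{zz} and dominated convergence, gives
$\Var(\sum_iz_i)\to\sigma^2$.

2) As $v>1$, we can choose $\frac1{1+v}<\beta<\alpha<\frac12$. Cut the
integers of $[0,T/\delta]$ into consecutive blocks, alternately long, of
length $\lceil\delta^{-\alpha}\rceil$, and short, of length
$g=\nu+\lceil\delta^{-\beta}\rceil$; the last block may be incomplete. Let
$W_1,\dots,W_L$ be the sums of the $z_i$ over the long blocks, so that
$L\le K\delta^{\alpha-1}$. By \eqref{zz}, the sum over all short blocks has
variance at most $K\delta Lg\le K\delta^{\alpha-\beta}\to0$, and we may
discard it. By \eqref{zz} again,
$\sum_{l\ne l'}|\E(W_lW_{l'})|\le K\sum_{m>g}\rho_{m-\nu}\to0$. Hence
$\sum_l\Var(W_l)\to\sigma^2$.

3) Split off the $W_l$ one at a time, applying \eqref{mix} to real and
imaginary parts. For $u\in\R$ this gives
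\[
\Big|\E\big(e^{\mathrm iu\sum_lW_l}\big)
-\prod_l\E\big(e^{\mathrm iuW_l}\big)\Big|
\le4L\rho_{g-\nu}\le K\delta^{\alpha+v\beta-1}\to0 .
\]
So we may treat the $W_l$ as independent. By the triangle inequality
$\|W_l\|_p\le K_p\delta^{1/2-\alpha}$, hence
$\sum_l\E|W_l|^p\le K_p\delta^{p(1/2-\alpha)-1}\to0$ for large $p$.
Lyapunov's theorem now applies if $\sigma^2>0$, and the case $\sigma^2=0$ is
settled by Step 1.
\end{proof}

For a square-integrable function $\phi$ of the sequence $\chi$, let $[\phi]$
be the smallest constant such that
\[
\Big\|\sum_ib_i(\phi_i-\E\phi)\Big\|_2\le[\phi]\,\Big(\sum_ib_i^2\Big)^{1/2}
\]
for all finitely supported real sequences $(b_i)$. This is a shift-invariant
seminorm (possibly infinite), and $|b_ib_l|\le(b_i^2+b_l^2)/2$ gives
\begin{equation}\label{semi}
[\phi]^2\le2\sum_{m\ge0}|\Cov(\phi,\phi_m)| .
\end{equation}

\begin{lem}\label{L2}
Define $\eta$ and $\zeta$, which depend on $n$, by
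\begin{equation}\label{eta}
\eta=\prod_{r=1}^q(\chi_{j_r}-A^{(r)})
=\prod_{r=1}^q\chi_{j_r}-\sum_{r=1}^qR(\bj^{(r)})\,A^{(r)}+\zeta .
\end{equation}
Then $[\zeta]\to0$ and $R_n(\bj)-R(\bj)=\E\zeta=o(k^{-v})$.
\end{lem}

\begin{proof}
1) Let $P\in L^6(\G_0^\mu)$ be centered, and let $B\in L^6(\G_{\mu+k}^w)$. We
claim that
\begin{equation}\label{PB}
|\E(PB)|\le\rho_k\|P\|_6\|B\|_6,\qquad[PB]\le K\|P\|_6\|B\|_6 .
\end{equation}
The first bound follows from \eqref{mix}. For the second, put $\phi=PB$ and
assume $\|P\|_6=\|B\|_6=1$, so that $\|\phi\|_3\le1$. If $m>w$, then
$|\Cov(\phi,\phi_m)|\le\rho_{m-w}$ by \eqref{mix}. If $0\le m\le w$, we
separate $P$ from all the other factors:
\[
\Cov(\phi,\phi_m)=\E\big(P\cdot B(\phi_m-\E\phi)\big).
\]
The variable $B(\phi_m-\E\phi)$ has $L^2$-norm at most $2$, and involves only
the $\chi_i$ with $i\ge m\wedge(\mu+k)$. Since $P$ is centered, \eqref{mix}
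gives $|\Cov(\phi,\phi_m)|\le2\rho_{(m-\mu)\wedge k}$. Therefore
\[
\sum_{m\ge0}|\Cov(\phi,\phi_m)|\le2(\mu+1)+3\sum_{m\ge1}\rho_m+2w\rho_k\le K,
\]
because $w\le Kk$ and $v>1$. By \eqref{semi} the claim follows.

2) For $Q\subset\{1,\dots,q\}$ put $P^Q=\prod_{r\notin Q}\chi_{j_r}$ and
$B^Q=\prod_{r\in Q}(-A^{(r)})$. Then $\eta=\sum_QP^QB^Q$ and
$\E(P^{\{r\}})=R(\bj^{(r)})$, so
\begin{equation}\label{zeta}
\zeta=\sum_{|Q|\ge1}\big(P^Q-\E(P^Q)\big)B^Q+\sum_{|Q|\ge2}\E(P^Q)\,B^Q .
\end{equation}
We have $\|A^{(r)}\|_2\le[\chi_0]/\sqrt k\to0$, and
$\|A^{(r)}\|_p\le\|\chi_0\|_p$ for all $p$. By interpolation $A^{(r)}\to0$ in
every $L^p$ with $p<\infty$, hence
$\epsilon_n=\max_{Q\ne\emptyset}\|B^Q\|_6\to0$ by H\"older's inequality.

Each term of the first sum in \eqref{zeta} is a product $PB$ as in Step 1,
with $\|P\|_6\le K$ and $\|B\|_6\le\epsilon_n$. In the second sum, let
$r=\min Q$. Then $B^Q$ is the average of the $k$ variables
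$-\chi_aB^{Q\setminus\{r\}}$, where $a$ runs over the indices occurring in
$A^{(r)}$, and $B^{Q\setminus\{r\}}$ is $\G_{a+k}^w$-measurable. After a
shift by $\mu-a<0$, each of these variables is again such a product, with
$P=-\chi_\mu$. Thus \eqref{PB} and the triangle inequality give
$[\zeta]\le K\epsilon_n$ and $|\E\zeta|\le K\rho_k\epsilon_n$. Finally,
$R_n(\bj)-R(\bj)=\E\zeta$ follows by taking expectations in \eqref{eta}.
\end{proof}

\subsection{An Auxiliary Result about Semimartingales.}

We use the continuity of the stochastic integral (Protter (2005), Chapter II,
Theorem 11): if $S$ is a semimartingale, and $H^n$ are adapted left-continuous
processes with right limits which tend to $0$ uniformly on compact sets in
probability, then so do the processes $\int H^n\,dS$. For any adapted
left-continuous $H^n$ with right limits, and non-random $a_n>0$, it follows
that
\begin{equation}\label{SI}
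\sup_{t\le T}|H^n_t|=O_P(a_n)\quad\Longrightarrow\quad
\int_0^TH^n_t\,dS_t=O_P(a_n).
\end{equation}
To see this, apply the theorem to $c_nH^n1_{(0,T]}/a_n$ for an arbitrary
sequence $c_n\to0$.

Let $(\HH_t)$ be the usual augmentation of
$(\F_t\vee\G_{-\infty}^\infty)$, so that \emph{every $\chi_i$ is
$\HH_0$-measurable}. By independence, $(\F_t)$-martingales are
$(\HH_t)$-martingales. Hence $X$, $\gamma$ and their powers are
$(\HH_t)$-semimartingales. We write $t_i=T(n,i)\wedge T$ and, for a process
$S$, $S^n_i=S_{t_i}$ and $S^*=\sup_{t\le T}|S_t|$.

\begin{lem}\label{L3}
Let $S$ be an $(\HH_t)$-semimartingale. For $i\ge0$ and $0\le m\le w$, let
$h_{i,m}$ be an $\HH_{t_i}$-measurable variable, depending on $n$, and assume
$h^*=\max_{i\le N}\sum_m|h_{i,m}|=O_P(a_n)$. Then
\[
\sum_{i=0}^{N-w}\sum_{m=0}^wh_{i,m}\,(S^n_{i+m}-S^n_i)^p=O_P(wa_n)
\qquad\text{for }p=1,2 .
\]
\end{lem}

\begin{proof}
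Let $p=1$. Extending the sum to all $i\ge0$ changes it by at most $2wh^*S^*$,
because the terms with $i>N$ vanish. The extended sum is $\int_0^TH_t\,dS_t$
for the adapted left-continuous step process
$H=\sum_{i,m}h_{i,m}1_{(t_i,t_{i+m}]}$. A given time lies in at most $w$ of
the intervals $(t_i,t_{i+w}]$, so $|H|\le wh^*$, and \eqref{SI} gives the
result. The case $p=2$ follows from the case $p=1$, applied to $S^2$ with the
coefficients $h_{i,m}$ and to $S$ with the coefficients $h_{i,m}S^n_i$, since
$(y-x)^2=(y^2-x^2)-2x(y-x)$.
\end{proof}

\subsection{Proof of the Theorems of Section \ref{sec:M}.}

\begin{prop}\label{P}
Let $\bj\in\J^+$ and $V_i=(\gamma^n_i)^q$. Under either (O-1) or (O-2),
\[
U_n(\bj)=\sum_{i=0}^NV_i\big(R_n(\bj)+\xi^\bj_i\big)+o_P(\Delta_n^{-1/2}).
\]
\end{prop}

\begin{proof}
1) Call a term negligible if it is $o_P(\Delta_n^{-1/2})$, and put
\[
M=4(1+X^*+\gamma^*)\Big(1+\max_{0\le i\le N+w}|\chi_i|\Big),\qquad
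a_n=\Delta_n^{\theta-1/2}.
\]
For $C,\epsilon>0$, the probability that
$|\chi_i|>\Delta_n^{-\epsilon}$ for some $0\le i\le C/\Delta_n$ is at most
$(1+C/\Delta_n)\Delta_n^{p\epsilon}\,\E|\chi_0|^p$, which tends to $0$ if $p$
is large. Since $N+w=O_P(1/\Delta_n)$, we get $M=O_P(\Delta_n^{-\epsilon})$
for all $\epsilon>0$. So every fixed power of $M$ is $O_P(a_n)$. By
\eqref{k1}, any term which is $O_P(wa_n)$ is negligible.

2) We remove $X$ and freeze $\gamma$. The $r$th factor in \eqref{U} has the
form $\sum_{m=0}^w\pi_{r,m}Y^n_{i+m}$, with non-random coefficients
satisfying $\sum_m\pi_{r,m}=0$ and $\sum_m|\pi_{r,m}|=2$. For $i\le N-w$ it
therefore equals $x_{i,r}+e_{i,r}$, where
\[
x_{i,r}=\gamma^n_i\sum_m\pi_{r,m}\chi_{i+m},\qquad
e_{i,r}=\sum_m\pi_{r,m}\Big((X^n_{i+m}-X^n_i)
+\chi_{i+m}(\gamma^n_{i+m}-\gamma^n_i)\Big).
\]
These variables are defined for all $i\ge0$ and are bounded by $M$ for
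$i\le N$. Also $\prod_rx_{i,r}=V_i\eta_i$. Expanding the product, we get for
$i\le N$
\[
\Big|\prod_r(x_{i,r}+e_{i,r})-V_i\eta_i
-\sum_re_{i,r}\prod_{s\ne r}x_{i,s}\Big|\le2^qM^q\sum_re_{i,r}^2 .
\]
Now sum over $0\le i\le N-w$. Apply Lemma \ref{L3} with $p=1$, first to $S=X$
with $h_{i,m}=\pi_{r,m}\prod_{s\ne r}x_{i,s}$, then to $S=\gamma$ with these
coefficients multiplied by $\chi_{i+m}$. In both cases $h_{i,m}$ is
$\HH_{t_i}$-measurable and $h^*\le2M^q$, so
$\sum_ie_{i,r}\prod_{s\ne r}x_{i,s}$ is negligible. Next, by the
Cauchy--Schwarz inequality,
\[
e_{i,r}^2\le4M^2\sum_m|\pi_{r,m}|
\Big((X^n_{i+m}-X^n_i)^2+(\gamma^n_{i+m}-\gamma^n_i)^2\Big).
\]
Lemma \ref{L3} with $p=2$ and $h_{i,m}=|\pi_{r,m}|$ gives
$M^q\sum_ie_{i,r}^2\le M^{q+2}O_P(w)$, which is negligible. Thus $U_n(\bj)$
equals $\sum_{i=0}^{N-w}V_i\eta_i$ up to a negligible term.

3) We remove the local averages. By \eqref{xi} and Lemma \ref{L2},
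\begin{equation}\label{dec}
\eta=R_n(\bj)+\xi^\bj+(\zeta-\E\zeta)
+\sum_rR(\bj^{(r)})\,(\chi_{j_r}-A^{(r)}).
\end{equation}
As $N$ and the $V_i$ are $\F_\infty$-measurable and $\chi$ is independent of
$\F_\infty$,
\[
\E\Big(\Big(\sum_{i=0}^{N-w}V_i(\zeta_i-\E\zeta)\Big)^2\,\Big|\,\F_\infty\Big)
\le[\zeta]^2(N+1)(\gamma^*)^{2q}=o_P(1/\Delta_n).
\]
So the contribution of $\zeta-\E\zeta$ is negligible, by the conditional
Chebyshev inequality. Since $\sum_m\pi_{r,m}=0$, the contribution of
$\chi_{j_r}-A^{(r)}=\sum_m\pi_{r,m}\chi_m$ can be written as
\[
\sum_m\pi_{r,m}\sum_{i=0}^{N-w}(V_{i+m}\chi_{i+m}-V_i\chi_i)
-\sum_{i=0}^{N-w}\sum_m\pi_{r,m}\chi_{i+m}(V_{i+m}-V_i).
\]
In the first part the inner sum telescopes to at most $2w$ terms, each bounded
by $M^{q+1}$. To the second part we apply Lemma \ref{L3} with $S=\gamma^q$.
Both parts are negligible. Only the first two terms of \eqref{dec} are left.
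Extending their sum from $i\le N-w$ to $i\le N$ costs at most $KwM^{2q}$,
which is negligible too.
\end{proof}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
Let $\xi=(\xi^\bj)_{\bj\in\J_0}$, to which Lemma \ref{L1} applies, and fix
$u\in\R^{\J_0}$.

Under (O-1) we have $N^{-1/2}=O_P(\sqrt{\Delta_n})$. By Proposition \ref{P},
the vector \eqref{Z1} is therefore $G_n+o_P(1)$, where
$G_n=N^{-1/2}\sum_{i=0}^N\xi_i$. By independence
$\E(e^{\mathrm iu^\top G_n}\mid\F_\infty)=\varphi_N(u)$, where $\varphi_l$ is
the characteristic function of $l^{-1/2}\sum_{i=0}^l\xi_i$. Lemma \ref{L1},
with horizon $1$, $\delta=1/l$ and $f\equiv u$, gives
$\varphi_l(u)\to e^{-u^\top\Gamma u/2}$. Since $N\to\infty$ in probability,
we obtain, with $\Lambda=\Gamma$,
\begin{equation}\label{cf}
\E\big(e^{\mathrm iu^\top G_n}\mid\F_\infty\big)\to e^{-u^\top\Lambda u/2}
\quad\text{in probability.}
\end{equation}

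Under (O-2), integration by parts and \eqref{SI} give, for
$S=\gamma^{q(\bj)}$,
\[
\int_0^{N\Delta_n}S_t\,dt-\Delta_n\sum_{i=0}^{N-1}S_{i\Delta_n}
=\int_0^{N\Delta_n}\big(\Delta_n\lceil t/\Delta_n\rceil-t\big)\,dS_t
=O_P(\Delta_n).
\]
Extending the first integral to $T$ and the sum to $i=N$ costs at most
$2\Delta_nS^*$. By Proposition \ref{P}, the vector \eqref{Z2} is therefore
$G_n+o_P(1)$, where now
$G_n^\bj=\sqrt{\Delta_n}\sum_{i=0}^N\gamma_{i\Delta_n}^{q(\bj)}\xi^\bj_i$. By
independence we may fix the path of $\gamma$ and apply Lemma \ref{L1} with
$\delta=\Delta_n$ and $f(t)=(u_\bj\gamma_t^{q(\bj)})_{\bj\in\J_0}$. This gives
\eqref{cf} with
$\Lambda^{\bj,\bj'}=\Gamma^{\bj,\bj'}\int_0^T\gamma_t^{q(\bj)+q(\bj')}\,dt$.

In both cases, let $\Psi\ge0$ be bounded and $\F_\infty$-measurable, with
$\E\Psi=1$. By \eqref{cf},
$\E(\Psi e^{\mathrm iu^\top G_n})\to\E(\Psi e^{-u^\top\Lambda u/2})$ for all
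$u$. L\'evy's continuity theorem under the probability $\Psi\cdot\PP$, and
linearity in $\Psi$, give the stable convergence. Finally, under \eqref{k2}
Lemma \ref{L2} yields $R_n(\bj)-R(\bj)=o(\sqrt{\Delta_n})$. Since
$N=O_P(1/\Delta_n)$, replacing $R_n(\bj)$ by $R(\bj)$ changes \eqref{Z1} and
\eqref{Z2} by $o_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T0}]
The first claim is part of Lemma \ref{L2}. The other two follow from it,
because the vectors \eqref{Z1} and \eqref{Z2} are bounded in probability.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

A\"it-Sahalia, Y., Mykland, P.~A. and Zhang, L. (2011). Ultra high frequency
volatility estimation with dependent microstructure noise.
\emph{J. Econometrics} 160, 160--175.

Bernstein, S. (1927). Sur l'extension du th\'eor\`eme limite du calcul des
probabilit\'es aux sommes de quantit\'es d\'ependantes. \emph{Math. Ann.} 97,
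1--59.

Cram\'er, H. (1946). \emph{Mathematical Methods of Statistics}. Princeton
University Press.

Gordin, M.~I. (1969). The central limit theorem for stationary processes.
\emph{Soviet Math. Dokl.} 10, 1174--1176.

Hansen, P.~R. and Lunde, A. (2006). Realized variance and market
microstructure noise. \emph{J. Bus. Econom. Statist.} 24, 127--161.

Ibragimov, I.~A. (1975). A note on the central limit theorems for dependent
random variables. \emph{Theory Probab. Appl.} 20, 135--141.

Jacod, J., Li, Y. and Zheng, X. (2013). Statistical properties of
microstructure noise. arXiv:1302.1047.

Jacod, J., Li, Y. and Zheng, X. (2017). Statistical properties of
microstructure noise. \emph{Econometrica} 85, 1133--1174.

Li, Z.~M., Laeven, R.~J.~A. and Vellekoop, M.~H. (2017). Dependent
microstructure noise and integrated volatility estimation from high-frequency
data. arXiv:1704.08964.

Li, Z.~M. and Linton, O. (2022). A ReMeDI for microstructure noise.
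\emph{Econometrica} 90, 367--389.

Peligrad, M. and Utev, S. (1997). Central limit theorem for linear processes.
\emph{Ann. Probab.} 25, 443--456.

Protter, P.~E. (2005). \emph{Stochastic Integration and Differential
Equations}, 2nd edition. Springer.

\endgroup

\end{document}
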